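# Stream-Eval: Certifying Correlated Models in One Pass, Asymptotically Within a Factor Four of the Offline Covariance Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models arrive in streams of checkpoints and releases, and their losses on a test point are correlated. We ask how much of this correlation can be exploited when each model is available only on arrival and its score must be certified immediately. We assume bounded losses, equally priced evaluations, a fixed partition of the task with known masses, and models that do not depend on the evaluator's data or reports.

A functional $\gamma$ of the loss covariance limits offline evaluation, in which all models are available together. The limit applies to fixed designs with linear unbiased estimators on every task, and asymptotically to all certified algorithms on clipped Gaussian tasks of small variance. We give a one-pass algorithm that is certified in finite samples for every task and needs no knowledge of the covariance. To leading order in the error level and failure probability, its expected cost is at most four times this limit, on every prefix of the stream. The factor cannot be reduced below three. If a test point's loss has bounded expected total variation along a training run, the leading cost of certifying $t$ checkpoints is $O(\log^2 t)$ times the worst-case cost of certifying one.

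## 1 Introduction

Wang, Chen, Li and Xu [1] introduced *test sample complexity*, the number of test points needed to estimate a model's loss within $\epsilon$ with probability $1-\delta$. Their algorithm Cer-Eval lowers this number by partitioning the task into cells of small variance. They treat one model, and name multiple models and correlated evaluations as open directions.

In practice an evaluator faces a long sequence of similar models, and both available approaches have a drawback. Certifying each model separately ignores the similarity, so the cost grows linearly with the number of models. A joint design uses the similarity, but needs all models at once. Yet today's score is due before tomorrow's model exists, and yesterday's model may already have been deleted.

This leads to two problems.

(P1) How much of the saving from correlation survives if each model can be evaluated only on arrival?

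(P2) How does the total cost of certification grow with the number of models?

The difficulty is that an evaluation helps later models only if they are run on the same test point. Which overlaps will be useful depends on models not yet seen, and a missing overlap cannot be added afterwards. Under the assumptions of Section 3, our contributions are as follows.

**1.** We give a one-pass algorithm, Stream-Eval, that is certified for every task. With $K\le\epsilon^{-2}$ cells and any fixed $\eta\in(0,1/2]$, its expected cost on the first $t$ models is at most
$$(4+O(\eta))\,\frac{2\gamma_tL}{\epsilon^2}+\tilde O\big(t\sqrt{1+\gamma_t}\,K^{1/3}\epsilon^{-4/3}\big).$$
Here $L\sim\ln(1/\delta)$ as $\delta\to0$, and $\gamma_t$ is the covariance functional that limits offline evaluation.

**2.** We show that the worst-case ratio of streaming to offline test sample complexity lies between 3 and 4 on clipped Gaussian tasks, in the limit of small error, failure probability and variance. Reusing test points only across consecutive models can lose a factor $\Omega(\sqrt M/\log^2M)$ on $M$ models.

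**3.** We derive test scaling laws. Along a training run of bounded expected variation, $\gamma_t=O(\log^2t)$. For losses that span a space of dimension $d$, $\gamma_t\le d/4$ for all $t$.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 gives lower bounds, Section 5 the algorithm, and Section 6 the scaling laws. Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Certified evaluation.** Later work improves on [1] for a single model, using surrogate predictions and active sampling [2, 3, 4]. Anytime-valid ranking and selection are studied in [5, 6], and covariance-adaptive selection in [7]. In those settings the competing models are available together.

**Joint designs and repeated surveys.** Multilevel best linear unbiased estimators optimize which subsets of models share an input [8, 9]. This optimization is offline. The classical streaming counterpart is sampling on successive occasions with partial replacement [10], which keeps a unit for consecutive occasions under an autoregressive correlation model. We know of no earlier competitive guarantee for arbitrary covariances.

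**Techniques.** The functional $\gamma$ is a stratified version of a factorization norm used in differential privacy, where its duality is well known [11]. Online factorization, in which arbitrary linear measurements are allowed, is studied in [12]. The trace of a matrix square root is also the potential behind AdaGrad [13]. Our evaluator is more constrained, since it can observe only individual losses of the current model.

We also use augmented inverse probability weighting [14], online ridge leverage scores with their log-determinant bound [15], and Catoni's influence function [16]. Turning prediction residuals into white noise has an analogue in predictive coding [17]. Our new step is to combine such a recursion over a continuum of noise levels, so that one pass realizes the square-root potential.

## 3 Problem Formulation

A random test point has a loss vector $Z=(Z_1,\dots,Z_M)$, where $Z_t$ is the loss of model $t$, including any randomness in its response. The test points are partitioned into $K$ cells of known masses $p_k>0$. A *task* $P$ specifies the law of $Z$ in each cell. Write $\mu_k$ and $\Sigma_k$ for its mean and covariance in cell $k$. The targets are $R_t=\sum_kp_k\mu_{kt}$.

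**Assumption 3.1.** Losses lie in $[0,1]$, and the task is fixed before evaluation starts. The evaluator may draw independent test points from any cell and keep them. It knows only a point's cell and the losses it has paid for. Revealing one loss at one point is one *evaluation* and costs one unit.

The number $M$ need only be an upper bound on the length of the stream, since a shorter stream can be padded with constant losses.

**Definition 3.2 (Certified algorithm).** An algorithm is $(\epsilon,\delta)$-certified if, for every task, it terminates almost surely and $\mathbb P(\exists t:|\hat R_t-R_t|>\epsilon)\le\delta$.

**Definition 3.3 (Evaluation processes).** An *offline* algorithm may evaluate any model at any time, adaptively. A *streaming* algorithm works in rounds. In round $t$ it evaluates only model $t$, on old or new points, and then reports $\hat R_t$.

**Definition 3.4 (Test sample complexity).** Let $n_{\rm off}(\epsilon,\delta,P)$ and $n_{\rm str}(\epsilon,\delta,P)$ be the infimum of the expected cost under $P$ over certified offline and streaming algorithms, respectively.

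The algorithms in these infima may be tailored to $P$, but must be certified for all tasks. Unlike [1], we measure cost in expectation. Throughout, $\delta\le1/4$ and
$$L=\ln(4KM^2/\delta),\qquad H=1+\ln M,\qquad z_\delta=\sqrt{2\ln(1/(2\delta))}-1 .$$
Note that $z_\delta^2\sim2L$ as $\delta\to0$.

## 4 Intrinsic Limits for Model Streams

**Definition 4.1 (Covariance limit).** For positive semidefinite matrices $\Sigma=(\Sigma_1,\dots,\Sigma_K)$ and $W=\operatorname{diag}(w)$ with $w\ge0$, let
$$\Phi(\Sigma,w)=\sum_kp_k\operatorname{tr}\big[(W^{1/2}\Sigma_kW^{1/2})^{1/2}\big],\qquad\gamma(\Sigma)=\max_{w\ge0,\ \sum_jw_j=1}\Phi(\Sigma,w)^2 .$$
For a task, $\gamma_t$ is the value of $\gamma$ on the covariances of its first $t$ models.

For one model with standard deviation $\sigma_k$ in cell $k$, this is Neyman's constant $(\sum_kp_k\sigma_k)^2$. For one cell and $t$ models of variance $\sigma^2$, it equals $t\sigma^2$ if the models are uncorrelated and $\sigma^2$ if they are identical.

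Given positive definite $\Gamma=(\Gamma_1,\dots,\Gamma_K)$ and $\tau>0$, define the *clipped Gaussian task* $P^\tau$ as follows. In cell $k$, draw $X\sim N(\frac12\mathbf 1,\tau^2\Gamma_k)$ and clip each coordinate to $[0,1]$ to obtain $Z$. Let $\chi_{kj}=\mathbb P(0<X_j<1\mid k)$ and $\chi=\min_{k,j}\chi_{kj}$. Dominated convergence and the continuity of $\gamma$ give
$$\chi\to1,\qquad\gamma_M(P^\tau)/\tau^2\to\gamma(\Gamma)\qquad\text{as }\tau\to0.\tag{1}$$

**Theorem 4.2 (Offline limit).**

- (a) Fix the numbers of points in each cell and the models evaluated at each point. Suppose that linear estimators of $R_1,\dots,R_M$ are unbiased for all tasks and have variance at most $v$ under $P$. Then the design uses at least $\gamma_M(P)/v$ evaluations.
- (b) For every clipped Gaussian task,
$$\liminf_{\epsilon\to0}\epsilon^2n_{\rm off}(\epsilon,\delta,P^\tau)\ge(z_\delta\chi\tau)^2\,\gamma(\Gamma).$$

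This theorem supplies our benchmark. The next one shows that immediate reporting has a cost of its own, already when the losses follow a random walk.

**Theorem 4.3 (Streaming limit).** Let $K=1$ and $\Gamma_{ab}=\min(a,b)$. Below, $o(1)$ depends only on $M$ and vanishes as $M\to\infty$.

- (a) We have $\gamma(\Gamma)\le(1+o(1))M\ln^2M/\pi^2$, whereas
$$\liminf_{\epsilon\to0}\epsilon^2n_{\rm str}(\epsilon,\delta,P^\tau)\ge(z_\delta\chi\tau)^2\,(3-o(1))\,M\ln^2M/\pi^2 .$$
This holds even if earlier models may be evaluated again in later rounds.
- (b) Let $M\ge25$, and consider only streaming algorithms that use each point for a run of consecutive models. Then the lower bound becomes $(z_\delta\chi\tau)^2M^{3/2}/10$.

**Remark 4.4 (The benchmark must be restricted).** No constant bounds $n_{\rm str}/n_{\rm off}$ over all tasks. Let $K=1$, let $Z_1,\dots,Z_{M-1}$ be independent fair bits, and let $Z_M=\sum_{s<M}2^{-s}Z_s$. A streaming algorithm must estimate the bias of $M-1$ independent coins, at cost $\Omega(M/\epsilon^2)$.

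An offline algorithm can check on $\lceil2L/\epsilon\rceil$ points that $Z_M$ encodes the other losses. If so, it estimates all means within $\epsilon/2$ from $\lceil2L/\epsilon^2\rceil$ evaluations of model $M$. Otherwise it evaluates every model. This is certified, because a mismatch probability above $\epsilon/2$ escapes the check with probability at most $e^{-L}$. The ratio is therefore $\Omega(M/L)$ for small $\epsilon$.

## 5 Sample-Efficient Evaluation via Imputation

The following is our main result. Let $n_t$ be the number of evaluations of model $t$, and let $C$ denote a universal constant.

**Theorem 5.1.** Suppose Assumption 3.1 holds, $K\epsilon^2\le1$ and $0<\eta\le1/2$. Put $a_\eta=(1+\eta)^2/(1-\eta)$. Then Stream-Eval is a streaming algorithm with the following properties, for every task and every $t\le M$.

- (a) *Validity.* It is $(\epsilon,\delta)$-certified.
- (b) *Total cost.*
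$$\mathbb E\sum_{s\le t}n_s\le4a_\eta\,\frac{2\gamma_tL}{\epsilon^2}+C\Big(\eta^{-2}+\sqrt{H(1+\gamma_t)}\Big)\frac{tLK^{1/3}}{\epsilon^{4/3}} .$$
- (c) *Cost of each model.*
$$\mathbb E\,n_t\le a_\eta\,\frac{2L}{\epsilon^2}\sum_kp_k(\Sigma_k)_{tt}+C\eta^{-2}\frac{LK^{1/3}}{\epsilon^{4/3}} .$$

The horizon $M$ enters only through logarithms. By (c), no model pays more, to leading order, than $a_\eta$ times the cost of proportional stratified sampling for that model alone.

**Corollary 5.2 (Price of one pass).** For every partition and every positive definite $\Gamma$,
$$\limsup_{\tau\to0}\ \limsup_{\delta\to0}\ \limsup_{\epsilon\to0}\ \frac{n_{\rm str}(\epsilon,\delta,P^\tau)}{n_{\rm off}(\epsilon,\delta,P^\tau)}\le4 .$$
The supremum of the left side over $M$ and $\Gamma$ is at least 3, already for $K=1$.

**How the algorithm works.** Each model receives a weight $w_t$, and each test point a permanent level $\lambda>0$. At each point we predict the new loss from the stored record. We evaluate the model with a probability that makes the corrected prediction equal to the true loss plus uncorrelated noise of variance about $\lambda/w_t$. Points of low level are thus evaluated often, and points of high level rarely.

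If the losses have covariance $B$, a point of level $\lambda$ carries information $(B+\lambda W^{-1})^{-1}$. We mix the levels according to
$$\nu(d\lambda)=\frac{d\lambda}{\pi\sqrt\lambda},\qquad G(B,w):=\int_0^\infty(B+\lambda W^{-1})^{-1}\,\nu(d\lambda).$$
For this mixture, the variance of the $t$-th estimate is $2\,\partial\Phi/\partial w_t$ and the total cost is at most about $2\Phi$. A single pass of coordinate ascent on the weights controls both.

**Algorithm 1 (Stream-Eval).** Set
$$v=\frac{\epsilon^2}{2L},\qquad m=\Big\lceil\frac{16L}{\eta^2(K\epsilon^2)^{2/3}}\Big\rceil,\qquad\kappa=\frac{32L}{\eta m},\qquad\rho_s=\kappa Hs,$$
and $\psi(x)=\operatorname{sign}(x)\ln(1+|x|+x^2/2)$. In each cell $k$, draw $2m$ *pilot points*. Independently, take a Poisson process of levels with intensity $p_k\nu$, and attach a fresh *panel point* from cell $k$ to each level.

In round $t$, all vectors and matrices are indexed by $1,\dots,t$.

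1. **Pilot.** Evaluate model $t$ on the pilot points. In cell $k$, let $c_k$ be the mean of $Z$ over the first $m$ of them. Let $\hat\Sigma_k$ be the mean of $(Z-c_k)(Z-c_k)^\top$ over the other $m$. Put
$$A_k=(1+\eta)\hat\Sigma_k+\kappa I,\qquad B_k=A_k+\operatorname{diag}(\rho_s/\eta).$$

2. **Weight.** Keep $w_1,\dots,w_{t-1}$. Choose $w_t\ge0$ to maximize $2\Phi(B,w)-vw_t$.

3. **Sample and impute.** For a panel point in cell $k$ with level $\lambda$, write $A=A_k$, $Y=Z-c_k$ and $\Lambda=\operatorname{diag}(\Lambda_s)$, where $\Lambda_s=\lambda/w_s+\rho_s/\eta$. Let
$$\beta=\big((A+\Lambda)_{<t,<t}\big)^{-1}A_{<t,t},\qquad r_t=A_{tt}-A_{t,<t}\beta,\qquad q_t=\frac{r_t}{r_t+\Lambda_t-\rho_t}.$$
Draw an independent $\xi_t\sim\text{Bernoulli}(q_t)$, and evaluate model $t$ at this point if $\xi_t=1$. Store
$$\tilde Y_t=\beta^\top\tilde Y_{<t}+\frac{\xi_t}{q_t}\big(Y_t-\beta^\top\tilde Y_{<t}\big).$$

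4. **Report.** Give each panel point the score $g=e_t^\top G(B_k,w)^{-1}(B_k+\lambda W^{-1})^{-1}\tilde Y$. Output
$$\hat R_t=\sum_kp_kc_{kt}+\frac v\epsilon\sum_{\text{panel points}}\psi(\epsilon g/v).$$

The panel is infinite, but a point that has never been evaluated has $\tilde Y=0$ and need not be drawn. The points first evaluated in round $t$ form a Poisson process of intensity $p_kq_t\prod_{s<t}(1-q_s)\,\nu$, which has finite mass. Each model is therefore queried in two finite batches.

## 6 Test Scaling Law

Wang et al. [1] examine empirically how test cost varies with model size. For streams, Theorem 5.1 yields laws in the number of models.

**Corollary 6.1.** The following hold for every partition.

- (a) If $\mathbb E\sum_{s=2}^t|Z_s-Z_{s-1}|\le V$, then $\gamma_t\le\big(\frac12+\sqrt{2V}\,(2+\log_2t)\big)^2$.
- (b) If every $Z_s-\mathbb EZ_s$, $s\le t$, is within $L^2$ distance $\sigma$ of one $d$-dimensional space, then $\gamma_t\le(\sqrt d/2+\sigma\sqrt t)^2$.

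**Example 6.2 (Learning curves).** For zero-one loss, $V$ bounds the expected number of times a question flips between right and wrong during training. If $V$, $K$ and $\eta$ are constant, Stream-Eval certifies $t\ge2$ checkpoints at expected cost
$$O(L\log^2t/\epsilon^2)+\tilde O(t/\epsilon^{4/3}).$$
Separate Hoeffding intervals cost $\Theta(tL/\epsilon^2)$. The algorithm does not need to know $V$, and each checkpoint can be discarded after its round.

## 7 Conclusion and Further Discussions

To leading order, the saving that covariance offers to an offline evaluator survives, up to a factor of four, when models are seen once and certified immediately.

Three questions remain. First, we have not determined the exact price within $[3,4]$, or whether the $\epsilon^{-4/3}$ overhead is necessary. Second, our guarantee does not cover models chosen in response to earlier reports. Third, unequal evaluation prices and learned partitions are outside our analysis.

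## Appendix A. Missing Proofs

**General notations.** For a set $S$ of models, $B_S^{-1}$ is the inverse of the principal submatrix of $B$ on $S$, padded with zeros. Thus $\operatorname{tr}(BB_S^{-1})=|S|$ and $B_S^{-1}BB_S^{-1}=B_S^{-1}$. We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $|w|=\sum_sw_s$.

### Proof of Theorem 5.1

The matrices $A_k,B_k$ of one round are the leading blocks of those of the next. Until Step 5 we condition on all pilot losses. This fixes $c$, $A$, $B$ and $w$, and fixes the probabilities $q_s$ as functions of $(k,\lambda)$.

**Step 1: the weights.** The objective $2\Phi(B,w)-vw_t$ is continuous and tends to $-\infty$ as $w_t\to\infty$. By Lemma B.1(ii) and (iii), its derivative tends to $+\infty$ as $w_t\downarrow0$. So a maximizer exists, is positive, and satisfies
$$\sum_kp_k\big(G(B_k,w)^{-1}\big)_{tt}=v.\tag{2}$$
At $w_t=0$, the function $\Phi$ equals its value from the previous round. Hence round $t$ increases $2\Phi$ by at least $vw_t$. Summing over rounds gives $v|w|\le2\Phi(B,w)\le2\sqrt{\gamma(B)|w|}$. Therefore, after every round,
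$$\sqrt{|w|}\le2\sqrt{\gamma(B)}/v.\tag{3}$$

**Step 2: imputation adds uncorrelated noise.** Assume the event of Lemma B.3. Fix a panel point's cell and level, drop the index $k$, and let $Q=\mathbb EYY^\top$. Define
$$\Delta_t=\tilde Y_t-Y_t=(\xi_t/q_t-1)(Y_t-\beta^\top\tilde Y_{<t}).$$
Given $Y$ and the earlier coins, $\Delta_t$ has mean zero. So the $\Delta_s$ are uncorrelated with each other and with $Y$.

We show by induction that $\mathbb E\Delta_t^2\le\Lambda_t-\rho_t$. Put $b=(-\beta,1)$. The definition of $\beta$ gives
$$r_t=b^\top Ab+\sum_{s<t}\beta_s^2\Lambda_s .$$
In particular $r_t>0$, so $0<q_t<1$. Lemma B.3 gives
$$b^\top Qb\le(1+\eta)b^\top\hat\Sigma b+\kappa+\sum_{s<t}\rho_s\beta_s^2\le b^\top Ab+\sum_{s<t}\rho_s\beta_s^2 .$$
Together with the induction hypothesis, this yields
$$\mathbb E(Y_t-\beta^\top\tilde Y_{<t})^2=b^\top Qb+\sum_{s<t}\beta_s^2\,\mathbb E\Delta_s^2\le r_t .$$
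Hence $\mathbb E\Delta_t^2\le(1/q_t-1)r_t=\Lambda_t-\rho_t$, as claimed.

Since $\kappa\le\rho_t$, Lemma B.3 also gives $Q\preceq A+\operatorname{diag}(\rho_s)$. We conclude that
$$\mathbb E\tilde Y=\mu-c,\qquad\mathbb E\tilde Y\tilde Y^\top\preceq A+\Lambda=B+\lambda W^{-1}.\tag{4}$$

**Step 3: validity.** Write $G_k=G(B_k,w)$. By (4), the score in round $t$ satisfies
$$\mathbb E[g\mid k,\lambda]=e_t^\top G_k^{-1}(B_k+\lambda W^{-1})^{-1}(\mu_k-c_k),$$
$$\mathbb E[g^2\mid k,\lambda]\le e_t^\top G_k^{-1}(B_k+\lambda W^{-1})^{-1}G_k^{-1}e_t .$$
Integrate against $p_k\nu$ and sum over $k$. The first line gives $R_t-\sum_kp_kc_{kt}$. By (2), the second gives at most $v$.

The points evaluated by round $t$, marked with their losses and coins, form a Poisson process. Its mass is finite by Step 4, and all other points have score zero. Lemma B.4 therefore gives $\mathbb P(|\hat R_t-R_t|>\epsilon)\le2e^{-L}$. Including the pilot, the total failure probability is at most $\delta/4+2Me^{-L}\le\delta$. This proves (a).

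**Step 4: cost given the pilot.** This step does not use the event of Lemma B.3. Since $\rho_s\le\eta\Lambda_s$,
$$(1-\eta)q_s\le\frac{r_s}{r_s+\Lambda_s}\le\ln(1+r_s/\Lambda_s).\tag{5}$$
The numbers $r_s+\Lambda_s$ are the successive Schur complements of $A+\Lambda$. Put $A^0=(1+\eta)\hat\Sigma$. Using $(\Lambda+\kappa I)^{-1}\preceq W/\lambda$, we obtain
$$(1-\eta)\sum_{s\le t}q_s\le\ln\frac{\det(A^0+\kappa I+\Lambda)}{\det\Lambda}\le\ln\det\Big(I+\frac{W^{1/2}A^0W^{1/2}}\lambda\Big)+\sum_{s\le t}\frac\kappa{\Lambda_s}.$$
Integrate against $p_k\nu$ and sum over $k$. The first term gives $2\Phi(A^0,w)$ by Lemma B.1(iv). The second gives $\kappa\sum_s\sqrt{\eta w_s/\rho_s}$. This is at most $\sqrt{\eta\kappa|w|}$, by Cauchy–Schwarz and $\sum_s1/\rho_s\le1/\kappa$.

Let $x=\sqrt{\gamma(A^0)}$ and $y=t\sqrt{2\kappa H/\eta}$. Then $\Phi(A^0,w)\le x\sqrt{|w|}$, and Lemma B.2(iii) gives
$$\sqrt{\gamma(B)}\le x+y.\tag{6}$$
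By (3), the expected number of panel evaluations in the first $t$ rounds is at most
$$\frac{2(x+y)(2x+\sqrt{\eta\kappa})}{(1-\eta)v}\le\frac{4x^2+6xy+2t\kappa\sqrt{2H}}{(1-\eta)v}.\tag{7}$$

**Step 5: averaging over the pilot.** We have $\mathbb E\hat\Sigma_k=(1+1/m)\Sigma_k$ and $1/m\le\eta$. Since $\gamma$ is concave and homogeneous, $\mathbb Ex^2\le(1+\eta)^2\gamma_t$. The first term of (7) thus contributes at most $4a_\eta\gamma_t/v$.

The choice of $m$ gives $\kappa\le2\eta(K\epsilon^2)^{2/3}$, and so $y\le2t\sqrt H(K\epsilon^2)^{1/3}$. As $K\epsilon^2\le1$, the other terms of (7) contribute at most $C\sqrt{H(1+\gamma_t)}\,tLK^{1/3}\epsilon^{-4/3}$. The pilot costs $2Km\le C\eta^{-2}LK^{1/3}\epsilon^{-4/3}$ per model. This proves (b).

**Step 6: a single model.** Put $a_k=(A_k)_{tt}$ and $b_k=a_k+\rho_t/\eta$. By (5) and $r_t\le a_k$, the conditional expected panel cost of round $t$ is at most
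$$\frac1{1-\eta}\sum_kp_k\int\frac{a_k}{b_k+\lambda/w_t}\,\nu(d\lambda)=\frac{\sqrt{w_t}}{1-\eta}\sum_k\frac{p_ka_k}{\sqrt{b_k}} .$$
By (2) and Lemma B.1(iii), $\sqrt{w_t}\le v^{-1}\sum_kp_k\sqrt{b_k}$. Both $\sqrt{b_k}$ and $a_k/\sqrt{b_k}$ increase with $a_k$. Chebyshev's sum inequality therefore bounds the cost by $\sum_kp_ka_k/((1-\eta)v)$. Finally, $\mathbb Ea_k\le(1+\eta)^2(\Sigma_k)_{tt}+\kappa$. Using the bound on $\kappa$ and adding the pilot cost proves (c). ∎

### Proof of Theorem 4.2

(a) Let $S_i$ be the set of models evaluated at point $i$. Up to a constant, a linear unbiased estimator of $R_j$ is $\sum_ia_i^\top Z^{(i)}$. Here $a_i$ is supported on $S_i$, and the $a_i$ in cell $k$ sum to $p_ke_j$.

Suppose first that every $\Sigma_k\succ0$. Put $J_k=\sum_{i\text{ in cell }k}(\Sigma_k)_{S_i}^{-1}$. It is positive definite because every model must be evaluated in every cell. For a point in cell $k$ and any vector $u$,
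$$a_i^\top\Sigma_ka_i\ge2a_i^\top u-u^\top(\Sigma_k)_{S_i}^{-1}u .$$
Take $u=p_kJ_k^{-1}e_j$ and sum over points to get $v\ge\sum_kp_k^2(J_k^{-1})_{jj}$. The cost equals $\sum_k\operatorname{tr}(\Sigma_kJ_k)$, so Lemma B.2(i) applies. For singular covariances, apply the same argument to $\Sigma_k+xI$ and let $x\downarrow0$.

(b) Take certified algorithms along a sequence $\epsilon\to0$ that attain the liminf, which we may assume finite. The matrices
$$\epsilon^2\,\mathbb E\sum_{i\text{ in cell }k}(\tau^2\Gamma_k)_{S_i}^{-1}$$
are bounded. Along a subsequence they converge to matrices $J_k^*\succeq0$, and the liminf equals $\sum_k\operatorname{tr}(\tau^2\Gamma_kJ_k^*)$.

Shifting the Gaussian mean in cell $k$ by $\epsilon u_k$ changes $R_j$ by $\epsilon\sum_kp_k\chi_{kj}u_{kj}+o(\epsilon)$. If this sum exceeds 1, Lemma B.5 gives $\sum_ku_k^\top J_k^*u_k\ge z_\delta^2$. By scaling, for all $u_1,\dots,u_K$,
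$$\sum_ku_k^\top J_k^*u_k\ge z_\delta^2\Big(\sum_kp_k\chi_{kj}u_{kj}\Big)^2 .$$
Put $J_k=J_k^*+xI$ with $x>0$, and take $u_k=p_k\chi_{kj}J_k^{-1}e_j$. It follows that $\sum_kp_k^2(J_k^{-1})_{jj}\le(z_\delta\chi)^{-2}$ for every $j$. Apply Lemma B.2(i) and let $x\downarrow0$. ∎

### Proof of Theorem 4.3

**The bound on $\gamma$.** We use the square-root factorization of [18]. Let $F$ be the lower triangular Toeplitz matrix whose entries $f_i=\binom{2i}i4^{-i}$ are the coefficients of $(1-x)^{-1/2}$. Then $F^2$ is the lower triangular all-ones matrix, so $\Gamma=F^2(F^2)^\top$. For $|w|=1$,
$$\Phi(\Gamma,w)=\|W^{1/2}F^2\|_*\le\|W^{1/2}F\|_F\|F\|_F\le\sqrt M\sum_{i<M}f_i^2 .$$
The bound follows from $f_i^2\le1/(\pi i)$ for $i\ge1$.

**A charging argument.** Consider a certified algorithm of finite expected cost, and let $S_i$ be the final set of models evaluated at point $i$. When $\hat R_t$ is reported, only models in $S_i\cap[1,t]$ have been evaluated there. This is the only property of streaming that we use.

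For each $t$ in a set $\mathcal T$, choose a function $u_t$ on $\{0,\dots,t\}$ with $u_t(0)=0$ and $u_t(t)=1$, extended by zero. Fix $0<\chi'<\chi$. For small $\epsilon$, Lemma B.5 applies to the shift $\epsilon u_t/\chi'$ and gives
$$\mathbb E\sum_iu_t^\top\Gamma_{S_i\cap[1,t]}^{-1}u_t\ge(z_\delta\chi'\tau)^2/\epsilon^2.\tag{8}$$
A random walk has independent increments. Hence
$$u^\top\Gamma_S^{-1}u=\sum_{b\in S}\frac{(u(b)-u(a))^2}{b-a},$$
where $a$ is the predecessor of $b$ in $S\cup\{0\}$.

Sum (8) over $t\in\mathcal T$. An evaluation of model $b$ with predecessor $a$ receives the total charge
$$\sum_{t\in\mathcal T,\ t\ge b}\frac{(u_t(b)-u_t(a))^2}{b-a}.$$
If every charge is at most $D$, the expected cost is at least $(z_\delta\chi'\tau)^2|\mathcal T|/(D\epsilon^2)$. We then let $\chi'\uparrow\chi$.

(a) Take $h=\lceil M/\ln M\rceil$, $\mathcal T=\{h,\dots,M\}$ and
$$u_t(a)=\Big(1-\frac{\ln(1+t-a)}{\ln h}\Big)_+ .$$
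With $d=b-a$, each charge is at most
$$\frac1{d\ln^2h}\sum_{x\ge1}\ln^2\Big(1+\frac dx\Big)\le\frac1{\ln^2h}\int_0^\infty\ln^2\Big(1+\frac1y\Big)dy=\frac1{\ln^2h}\int_0^\infty\frac{2z\,dz}{e^z-1}=\frac{\pi^2}{3\ln^2h}.$$
Thus $|\mathcal T|/D=(3-o(1))M\ln^2M/\pi^2$.

(b) Take $h=\lceil\sqrt M\rceil\le M/4$, $\mathcal T=\{t:M/2<t\le M\}$ and $u_t(a)=(1-(t-a)/h)_+$. Every predecessor is now $b-1$ or $0$. In the first case the charge is at most $1/h$. In the second it is at most $4h/M$, because $u_t(b)>0$ forces $b>M/4$. Both are at most $5/\sqrt M$, so $|\mathcal T|/D\ge M^{3/2}/10$. ∎

### Proof of Corollary 5.2

Theorem 5.1 with $\eta\downarrow0$ gives $\limsup_{\epsilon\to0}\epsilon^2n_{\rm str}\le8\gamma_M(P^\tau)L$. Divide by the bound of Theorem 4.2(b), then use $z_\delta^2\sim2L$ and (1). For the second claim, divide the bound of Theorem 4.3(a) by that of Lemma B.6, take the same limits, and let $M\to\infty$. ∎

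### Proof of Corollary 6.1

The trace of the square root is concave and monotone, and $\sum_kp_k\Sigma_k\preceq\operatorname{Cov}(Z)$. We may therefore take $K=1$. Then $\Phi$ is the nuclear norm of the map $e_s\mapsto\sqrt{w_s}(Z_s-\mathbb EZ_s)$ into $L^2$. Two facts follow. First, $\sqrt\gamma$ is subadditive in the random vector. Second, if the coordinates span a space of dimension at most $d$ and have $L^2$ norms at most $\sigma$, then $\sqrt\gamma\le\sigma\sqrt d$.

For (b), split each centered loss into its orthogonal projection and the remainder.

For (a), assume $V>0$, since the case $V=0$ follows from (b). Place model $s$ at position $\sum_{i=2}^s\mathbb E|Z_i-Z_{i-1}|\in[0,V]$. Then $\mathbb E(Z_a-Z_b)^2$ is at most the distance between the positions of $a$ and $b$. Split $[0,V]$ into $2^i$ dyadic intervals, and let $j_i(s)$ be the first model in the interval containing model $s$. With $I=\lceil\log_2t\rceil$,
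$$Z_s=Z_1+\sum_{i=1}^I\big(Z_{j_i(s)}-Z_{j_{i-1}(s)}\big)+\big(Z_s-Z_{j_I(s)}\big).$$
The first term contributes at most $1/2$ to $\sqrt{\gamma_t}$. The $i$-th summand consists of at most $2^i$ distinct variables of second moment at most $2^{1-i}V$, so it contributes at most $\sqrt{2V}$. The last term contributes at most $\sqrt V$. ∎

## Appendix B. Technical Lemmas

**Lemma B.1 (Square-root identities).** Let $B\succ0$, $w>0$, $T=W^{1/2}BW^{1/2}$ and $G=G(B,w)$. Then:

- (i) $G=W^{1/2}T^{-1/2}W^{1/2}$ and $\operatorname{tr}(BG)=\operatorname{tr}(WG^{-1})=\operatorname{tr}T^{1/2}$.
- (ii) $\partial\operatorname{tr}T^{1/2}/\partial w_j=\frac12(G^{-1})_{jj}$.
- (iii) $\sqrt{\lambda_{\min}(B)/w_j}\le(G^{-1})_{jj}\le\sqrt{B_{jj}/w_j}$.
- (iv) $\int\ln\det(I+T/\lambda)\,\nu(d\lambda)=2\operatorname{tr}T^{1/2}$. This also holds for $B\succeq0$.

*Proof.* For $x>0$ we have $\int(x+\lambda)^{-1}\nu(d\lambda)=x^{-1/2}$. Integrating in $x$ gives $\int\ln(1+x/\lambda)\,\nu(d\lambda)=2\sqrt x$. Applying these to the eigenvalues of $T$ proves (i) and (iv).

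By (i), $GBG=W$, so $B^{1/2}GB^{1/2}=(B^{1/2}WB^{1/2})^{1/2}$. This matrix has trace $\operatorname{tr}T^{1/2}$. The derivative of its trace in $w_j$ is
$$\tfrac12e_j^\top B^{1/2}(B^{1/2}WB^{1/2})^{-1/2}B^{1/2}e_j=\tfrac12(G^{-1})_{jj},$$
which proves (ii).

Finally, $(G^{-1})_{jj}=(T^{1/2})_{jj}/w_j$. The upper bound in (iii) follows from $(T^{1/2})_{jj}\le\sqrt{T_{jj}}$. The lower bound follows from $T\succeq\lambda_{\min}(B)W$ and operator monotonicity of the square root. ∎

**Lemma B.2 (Duality).** Let $v>0$.

- (i) If $J_k\succ0$ and $\sum_kp_k^2(J_k^{-1})_{jj}\le v$ for all $j$, then $\sum_k\operatorname{tr}(\Sigma_kJ_k)\ge\gamma(\Sigma)/v$.
- (ii) If every $\Sigma_k\succ0$, there is $w>0$ for which $J_k=p_kG(\Sigma_k,w)$ makes all these inequalities equalities.
- (iii) The function $\gamma$ is continuous, concave and homogeneous of degree one. Adding a diagonal matrix $D\succeq0$ to every $\Sigma_k$ increases $\sqrt\gamma$ by at most $\sqrt{\operatorname{tr}D}$.

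*Proof.* (i) We have $\Phi=\sum_kp_k\|\Sigma_k^{1/2}W^{1/2}\|_*$ and
$$\|\Sigma_k^{1/2}W^{1/2}\|_*\le\|\Sigma_k^{1/2}J_k^{1/2}\|_F\,\|J_k^{-1/2}W^{1/2}\|_F .$$
Cauchy–Schwarz over $k$ gives $\Phi^2\le v|w|\sum_k\operatorname{tr}(\Sigma_kJ_k)$.

(ii) By homogeneity, $2\Phi-v|w|$ attains the maximum $\gamma/v$ over $w\ge0$. Suppose a maximizer had a zero coordinate. By Lemma B.1, the derivative along $w+x\mathbf 1$ would tend to $+\infty$ as $x\downarrow0$, a contradiction. So $w>0$, and stationarity makes every constraint an equality. Lemma B.1(i) gives $\sum_k\operatorname{tr}(\Sigma_kJ_k)=\Phi=v|w|$. Hence this common value equals the maximum $\gamma/v$.

(iii) Continuity and homogeneity follow from the definition. By (i) and (ii), $\gamma$ is a minimum of linear functions on positive definite tuples. It is therefore concave, and continuity extends this to singular tuples. For the last claim, apply the triangle inequality for the nuclear norm to the block matrix $W^{1/2}[\Sigma_k^{1/2},D^{1/2}]$, and use $\sum_j\sqrt{w_jD_{jj}}\le\sqrt{|w|\operatorname{tr}D}$. ∎

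**Lemma B.3 (Pilot).** Let $Q_k=\mathbb E[(Z-c_k)(Z-c_k)^\top\mid c_k]$ for a fresh point in cell $k$. Let $D_t$ be diagonal, with entry $\kappa$ at $t$ and $\rho_s$ at each $s\ne t$. With probability at least $1-\delta/4$,
$$Q_k\preceq(1+\eta)\hat\Sigma_k+D_t\qquad\text{for all }k\le K,\ t\le M .$$

*Proof.* We use the matrix Chernoff bound [19]. For independent $M\times M$ matrices with $0\preceq X_i\preceq RI$ and $\mathbb EX_i=I$, and for $0<\theta<1$, it states that
$$\mathbb P\Big(\lambda_{\min}\Big(\frac1m\sum_{i\le m}X_i\Big)\le1-\theta\Big)\le Me^{-\theta^2m/(2R)}.$$
Fix $k$ and $t$, and condition on $c_k$. Let $Y_i\in[-1,1]^M$ be the centered losses of the second half of the pilot. Put $F=Q_k+D_t/\eta$ and $X_i=F^{-1/2}(Y_iY_i^\top+D_t/\eta)F^{-1/2}$. Since $\operatorname{tr}D_t^{-1}\le2/\kappa$ and $m\ge16L/\eta^2$,
$$\|X_i\|\le2\eta/\kappa+1\le\eta^2m/(8L).$$
Take $\theta=\eta/(1+\eta)\ge\eta/2$. Except with probability $Me^{-L}$, we get $F\preceq(1+\eta)(\hat\Sigma_k+D_t/\eta)$, which rearranges to the claim. A union bound over $k$ and $t$ finishes the proof. ∎

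**Lemma B.4 (Catoni's bound for a Poisson process).** Consider a Poisson process of finite intensity $\zeta$, and a function $g$ with $\int g\,d\zeta=\theta$ and $\int g^2d\zeta\le v$. With the sum taken over the points of the process,
$$\mathbb P\Big(\Big|\frac v\epsilon\sum\psi(\epsilon g/v)-\theta\Big|>\epsilon\Big)\le2e^{-\epsilon^2/(2v)}.$$

*Proof.* Since $(1+x+x^2/2)(1-x+x^2/2)\ge1$, we have $e^{\pm\psi(x)}\le1\pm x+x^2/2$. Put $\alpha=\epsilon/v$. The exponential formula for Poisson processes gives
$$\mathbb Ee^{\pm\sum\psi(\alpha g)}=\exp\int\big(e^{\pm\psi(\alpha g)}-1\big)d\zeta\le e^{\pm\alpha\theta+\alpha^2v/2}.$$
Apply Markov's inequality. ∎

**Lemma B.5 (Change of measure).** Suppose that shifting the Gaussian mean of $P^\tau$ in each cell $k$ by $\theta_k$ raises $R_j$ by more than $\epsilon$. Consider a certified algorithm of finite expected cost under $P^\tau$. Let $S_i$ contain all models evaluated at point $i$ before $\hat R_j$ is reported, and let $k(i)$ be that point's cell. Then, under $P^\tau$,
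$$T=\sum_i\theta_{k(i)}^\top(\tau^2\Gamma_{k(i)})_{S_i}^{-1}\theta_{k(i)}\qquad\text{satisfies}\qquad\mathbb ET\ge z_\delta^2 .$$

*Proof.* We may let the algorithm see the unclipped values. Each term of $T$ increases with $S_i$, so take $S_i$ to be exactly the evaluated set. Put
$$U=\sum_i\theta_{k(i)}^\top(\tau^2\Gamma_{k(i)})_{S_i}^{-1}\big(X^{(i)}-\tfrac12\mathbf 1\big).$$
The likelihood ratios of the transcript under the shifts $\pm\theta$ are $e^{\pm U-T/2}$. Each evaluation adds to $U$ a conditionally centered Gaussian whose variance is the increment of $T$. These variances are bounded and the expected cost is finite, so $\mathbb EU^2=\mathbb ET$.

By symmetry, $R_j>\frac12+\epsilon$ under $+\theta$ and $R_j<\frac12-\epsilon$ under $-\theta$. The event $\{\hat R_j\le\frac12\}$ is a failure under the first shift, and its complement is a failure under the second. Hence $\mathbb Ee^{-|U|-T/2}\le2\delta$. Jensen's inequality gives
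$$\sqrt{\mathbb ET}+\mathbb ET/2\ge\ln(1/(2\delta)),$$
and so $\sqrt{\mathbb ET}\ge z_\delta$. ∎

The last lemma is needed only to express Theorem 4.3(a) as a ratio. It rests on a known identity for determinantal sampling [20], whose short derivation we include.

**Lemma B.6 (An offline comparator).** For every task, $\limsup_{\epsilon\to0}\epsilon^2n_{\rm off}(\epsilon,\delta,P)\le2\gamma_ML$.

*Proof.* Run the pilot on all models. On the event of Lemma B.3, $Q_k\preceq B_k$. Take $w$ from Lemma B.2(ii) applied to $B$ and $v=\epsilon^2/(2L)$, and put $G_k=G(B_k,w)$.

At a panel point of level $\lambda$ in cell $k$, evaluate a random set $S$ of models, chosen with probability proportional to $\det(W_S/\lambda)\det((B_k)_S)$. These numbers sum to $\det(I+WB_k/\lambda)$. Differentiating this identity in $B_k$ gives
$$\mathbb E(B_k)_S^{-1}=(B_k+\lambda W^{-1})^{-1}.$$
Given the pilot, the expected panel cost is therefore $\sum_kp_k\operatorname{tr}(B_kG_k)=\gamma(B)/v$.

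For model $t$, use the score $g=e_t^\top G_k^{-1}(B_k)_S^{-1}(Z-c_k)$. It satisfies both moment relations in Step 3 of the proof of Theorem 5.1, so the same report is certified.

As $\epsilon\to0$, the pilot costs $o(\epsilon^{-2})$. By (6) and Step 5, $\limsup\mathbb E\gamma(B)\le(1+\eta)^2\gamma_M$. Let $\eta\downarrow0$. ∎
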